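\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb,upgreek,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{{\mathcal C}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[Multiplicity and the cost of estimating the spectral gap]
{Eigenvalue Multiplicity and the Cost of Estimating\\ the Spectral Gap from One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Levin and Peres showed that the spectral gap $\gamma$ of a reversible Markov chain on $n$ states can be estimated, to a fixed relative error $\ep$, from $\tilde O\bigl(\frac{1}{\gamma p}\bigr)$ steps, where $p$ is a lower bound on the stationary probabilities. The lower bound of Hsu, Kontorovich, and Szepesv\'ari conceals a single slow state. We ask what can be saved when the second eigenvalue has multiplicity at least $k$. For a small constant $c=c(\ep)$, and for $k\le cn$ and $\gamma\le c/\log^3n$, we prove that the optimal trajectory length is, up to logarithmic factors,
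\[
\frac1\gamma\,\min\Bigl\{\frac1p,\ \frac{n^{1-1/\theta}}{kp},\ \frac{1}{(kp)^{\theta}}\Bigr\},
\]
where $1/\theta=\max\{a,\frac2\uppi\arcsin\sqrt a\}$ and $a=\frac{2\ep}{1+\ep}$. Thus the bound of Levin and Peres remains optimal until the multiplicity reaches $n^{1-1/\theta}$, and can be improved beyond that point. The exponent changes form at $\ep=1/3$.
\end{abstract}
\maketitle

\section{Introduction}

Let $P$ be the transition matrix of an ergodic, reversible chain $\{X_s\}$ on $n$ states. Write $\pi$ for its stationary law, $\pi_\star=\min_x\pi(x)$, and $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ for its eigenvalues. An observer who sees only $\{X_s\}_{s=0}^t$ wishes to estimate the \emph{spectral gap} $\gamma=1-\lambda_2$ with relative error less than a fixed $\ep\in(0,1)$.

Hsu, Kontorovich, and Szepesv\'ari \cite{HKS} proved that order $n\log n/\gamma$ steps may be needed. Levin and Peres \cite{LP} proved that $\tilde O\bigl(\frac1{\pi_\star\gamma}\bigr)$ steps are enough.\footnote{Here $\tilde O$ and $\tilde\Omega$ suppress powers of logarithms of the parameters. These powers, and the positive constants $c$ and $C$, may depend on $\ep$. We write $\uppi=3.14\ldots$ to distinguish this number from $\pi$.} Both results appear in \cite{HKLPSW}. Wolfer and Kontorovich later brought the accuracy $\ep$ into the lower bound \cite{WK1}, and extended the upper bound, at constant accuracy, to the pseudo-spectral gap of non-reversible chains \cite{WK2}.

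The lower bound in \cite{HKS} comes from slowing down one state, which the observer then has to find. It leaves open whether a much shorter trajectory suffices when there are many slow modes. How many must there be? We find the exact exponent. For example, at $\ep=0.01$ the bound of \cite{LP} is optimal up to logarithms even among chains in which $n^{0.9}$ eigenvalues are equal to $\lambda_2$.

For $1\le k<n$ and $0<p\le1/n$, let $\cC(n,k,p)$ be the class of ergodic reversible chains on $n$ states with $\pi_\star\ge p$ and $\lambda_2=\dots=\lambda_{k+1}$. Define
\begin{equation}\label{Eq:theta}
a=\frac{2\ep}{1+\ep},\qquad
\theta=\begin{cases}
\dfrac{\uppi}{2\arcsin\sqrt a}&\text{if }\ep\le1/3,\\[2ex]
1/a&\text{if }\ep\ge1/3,
\end{cases}
\end{equation}
and
\begin{equation}\label{Eq:mstar}
m_\star=m_\star(n,k,p)=\min\Bigl\{\frac1p,\ \frac{n^{1-1/\theta}}{kp},\ \frac1{(kp)^\theta}\Bigr\}.
\end{equation}
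Always $\theta>1$. We have $\theta=2$ at $\ep=1/3$, $\theta=3$ at $\ep=1/7$, and $\theta\sim\uppi/\sqrt{8\ep}$ as $\ep\to0$. Our main result is the following lower bound.

\begin{thm}\label{Thm:lower}
Fix $\ep\in(0,1)$. There is $c=c(\ep)>0$ with the following property. Let $0<\eta<1$, $1\le k\le cn$, $0<p\le1/n$ and $0<g\le c\eta^3$. Suppose that either
\[
\text{\rm(i)}\quad t\le c\eta^8n^{-\eta}\,\frac{m_\star}{g},
\qquad\text{or}\qquad
\text{\rm(ii)}\quad t\le\frac{c\eta^8}{npg}\min\bigl\{n\log n,\ (n/k)^{\theta-\eta}\bigr\}.
\]
Then for every (possibly randomized) estimator $\tilde\gamma$ based on $\{X_s\}_{s=0}^t$, there is a positive definite chain in $\cC(n,k,p)$, with gap $\gamma\in\{g,\frac{1+\ep}{1-\ep}g\}$, for which
\[
\P_\pi\Bigl(\Bigl|\frac{\tilde\gamma}\gamma-1\Bigr|\ge\ep\Bigr)\ge\frac13 .
\]
In case {\rm(ii)}, its stationary law can be taken to be $(p,\dots,p,1-(n-1)p)$.
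\end{thm}

With $\eta=1/\log n$, case (i) shows that $\tilde\Omega(m_\star/\gamma)$ steps are needed when $\gamma\le c/\log^3n$. If $k\le n^{\beta}$ for a fixed $\beta<1-1/\theta$, then case (ii), with $\eta$ a small constant, gives a lower bound of order $\log n/(p\gamma)$ for all large $n$ and all $\gamma$ below a constant. So the bound of \cite{HKS}, including its logarithm, persists throughout this range of multiplicities.

The next theorem shows that each term of \eqref{Eq:mstar} is attained. It makes no assumption on multiplicity.

\begin{thm}\label{Thm:upper}
Fix $\ep,\delta\in(0,1)$ and $0<p\le1/n$. Let $\ell=\lceil\ell_0+\log(t/(p\delta))\rceil$, where $\ell_0=\ell_0(\ep)$ is a large constant. There is a randomized estimator $\tilde\gamma$, computed from $\{X_s\}_{s=0}^t$ and $\ep,\delta,n,p$, such that the following holds for every ergodic reversible chain on $n$ states with $\pi_\star\ge p$, and every initial law. With probability at least $1-\delta$, we have $\tilde\gamma>(1-\ep)\gamma$, and
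\[
\tilde\gamma<(1+\ep)(1-\lambda_{k+1})
\quad\text{for every $k<n$ such that}\quad
t\ge\ell^{2\theta+9}\,\frac{m_\star(n,k,p)}{\gamma}.
\]
In particular, $\tilde O(m_\star/\gamma)$ steps suffice to estimate $\gamma$ to relative error $\ep$ on $\cC(n,k,p)$.
\end{thm}

Note that $m_\star=1/p$ exactly when $k\le n^{1-1/\theta}$, so the critical multiplicity does not depend on $p$. For uniform $\pi$, we have $m_\star=\min\{n,(n/k)^\theta\}$. The theorems also describe what can be learned about an arbitrary chain below the trajectory length required in \cite{LP} (see Remark~1 there). In the range covered by Theorem~\ref{Thm:lower} with $\eta=1/\log n$, the cost of producing a number between $(1-\ep)(1-\lambda_2)$ and $(1+\ep)(1-\lambda_{k+1})$ is $m_\star/\gamma$, up to logarithms.

For Theorem~\ref{Thm:lower} we use, as in \cite{HKS}, a walk on the complete graph with state-dependent holding rates. Here, however, the observer may visit many slow states. We conceal them by changing the rates of the \emph{fast} states so that the two effects on the likelihood nearly cancel. The extent of the cancellation is governed by harmonic measure in a slit half-plane, which produces the arcsine. For Theorem~\ref{Thm:upper} we search over time scales, as in \cite{LP}. At each scale we treat frequent states by an empirical matrix, and the remaining states by their return probabilities. A single lag suffices for the returns when $\ep\ge1/3$. For smaller $\ep$ we combine many lags with oscillating weights.

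Several ingredients come from earlier work. The construction of priors by duality, and their reweighting by the reciprocal of a state's mass, follow Wu and Yang \cite{WY}. Polyanskiy, Suresh, and Wu \cite{PSW} used complex analysis to evaluate such dual problems. A deterministic arcsine power law for extrapolating mixtures of exponentials is due to Brown and Grabovsky \cite{BG}. Return probabilities and traces were used to estimate the gap in \cite{CT,QHK}, and the distribution of the eigenvalues in \cite{CKSV}. For standard facts on reversible chains we refer to \cite{LPW}.

\section{Proof of Theorem \ref{Thm:lower}}

Throughout this section $b=g/(1-a)$, so that $(1+\ep)g=(1-\ep)b$.

Given weights $v_x>0$ and rates $r_x\in(0,1/4]$, for $1\le x\le n$, define
\begin{equation}\label{Eq:trap}
P(x,x')=(1-r_x)\one\{x=x'\}+r_x\,\frac{v_{x'}r_{x'}}{\sum_jv_jr_j}.
\end{equation}
This chain is ergodic, positive definite, and reversible with $\pi(x)\propto v_x$. The matrix $I-P$ is similar to $\operatorname{diag}(r)-ff^{T}$, where $f_x=r_x\sqrt{v_x}/(\sum_jv_jr_j)^{1/2}$. On $f^\perp$ the quadratic form of this matrix is at least $\min_xr_x$, so $\gamma\ge\min_xr_x$. Any vector in $f^\perp$ supported on the states of minimal rate is an eigenvector with eigenvalue $\min_xr_x$. Hence
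\begin{equation}\label{Eq:mult}
\text{if at least $k+1$ states have the minimal rate $r$, then }\lambda_2=\dots=\lambda_{k+1}=1-r.
\end{equation}

Both parts of the theorem will follow from one proposition. For real $W\ge n$, let $\pi^0=(1,\dots,1,W-n+1)/W$.

\begin{prop}\label{Prop:hide}
There is $c=c(\ep)>0$ such that the following holds. Let $0<\eta<1$, $1\le k\le cn$, $0<g\le c\eta^3$, $W\ge n$ and $0<v_0\le1$. Put
\[
y=\frac n{kv_0},\qquad m=\min\{n\log n,\ y^{\theta-\eta}\}.
\]
If $t\le c\eta^8Wm/(ng)$, then every estimator has relative error at least $\ep$, with probability at least $1/3$, on some stationary chain of the form \eqref{Eq:trap} with
\[
\gamma\in\{g,b\},\qquad\lambda_2=\lambda_{k+1},\qquad\pi_\star\ge\frac{v_0}{2W}.
\]
If $v_0=1$, this chain can be chosen with $\pi=\pi^0$.
\end{prop}

For $R\ge2$, let $D=\{u\in\mathbb C:\re u\ge0,\ |u|\le R\}$. The first lemma imitates a point mass to the left of $1$ by a signed measure to the right of $1$.

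\begin{lem}\label{Lem:dual}
Let $0\le u_0<1$, $0<\Delta\le1$, and $\omega=\frac2\uppi\arccos u_0+\frac2R$. There are a real signed measure $\tau$ on $[1,R]$ and a positive measure $\rho$ on $D$, each of total variation at most $1$, such that
\[
\Bigl|\Delta^\omega\psi(u_0)-\int\psi\,d\tau\Bigr|\le\Delta\int|\psi|\,d\rho
\]
for every entire function $\psi$ that is real on the real axis.
\end{lem}

\begin{proof}
We claim that every entire $\psi$ satisfies
\begin{equation}\label{Eq:twoconst}
\Delta^\omega|\psi(u_0)|\le\max\Bigl\{\sup_{[1,R]}|\psi|,\ \Delta\sup_D|\psi|\Bigr\}.
\end{equation}
Normalize so that the right-hand side is $1$. Using principal branches, put
\[
h(u)=\frac2\uppi\re\arccos u+\frac4\uppi\re\arctan\frac uR .
\]
Both terms are harmonic and nonnegative in the interior of $D\setminus[1,R]$. The first tends to $1$ on the segment $[-iR,iR]$, and the second tends to $1$ on the open semicircle. The maximum principle gives $\log|\psi|\le h\log(1/\Delta)$ in this domain. Since $h(u_0)\le\omega$, this proves \eqref{Eq:twoconst} for $u_0>0$. For $u_0=0$ it follows from $\omega\ge1$.

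By the Hahn--Banach and Riesz theorems, applied to continuous functions on the disjoint union of $[1,R]$ and $D$, there are complex measures $\tau_1$ on $[1,R]$ and $\tau_2$ on $D$, with $\|\tau_1\|+\|\tau_2\|\le1$, such that
\[
\Delta^\omega\psi(u_0)=\int\psi\,d\tau_1+\Delta\int\psi\,d\tau_2
\]
for all entire $\psi$. Take real parts, and set $\tau=\re\tau_1$ and $\rho=|\tau_2|$.
\end{proof}

We now fix the parameters. Let
\[
q_0=\min\{2,1/a\},\qquad u_0=1-q_0a,\qquad R=K/\eta,\qquad q=q_0(1-1/R).
\]
Since $\arccos(1-2a)=2\arcsin\sqrt a$, both cases of \eqref{Eq:theta} read $\theta=q_0/(\frac2\uppi\arccos u_0)$. We can therefore choose $K=K(\ep)\ge2$ so large that
\begin{equation}\label{Eq:q}
1\le q\le2,\qquad q/\omega\ge\theta-\eta/2 .
\end{equation}
If $c$ is small, then $b\le1/(4R^3)$. Define the affine functions
\[
r(u)=b\Bigl(1+\frac{u-1}{q_0}\Bigr),\qquad v(u)=1+(1-v_0)\frac{u-1}{1-u_0}.
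\]
The pair $(v(u),r(u))$ equals $(v_0,g)$ at $u_0$ and $(1,b)$ at $1$. On $[1,R]$ we have $v\ge1$ and $b\le r\le1/4$. On $D$,
\begin{equation}\label{Eq:onD}
|r|\le bR,\qquad\re r\ge b(1-1/q_0),\qquad|v|\le\Lambda:=3R/a .
\end{equation}

Fix $U>0$. To a state with weight $v$ and rate $r$ we attach a sequence $\xi=(\xi(s))_{s\ge1}$ of independent Poisson variables with means
\[
\nu_{v,r}(s)=Uvr^2(1-r)^{s-1}.
\]
These means sum to $Uvr$. Let $\E_*$ denote expectation for $(v,r)=(1,b)$. With respect to that law, the density of $\xi$ is
\[
L_{v,r}(\xi)=e^{-U(vr-b)}\prod_s\bigl(v\,h_r(s)\bigr)^{\xi(s)},
\qquad h_r(s)=\frac{r^2}{b^2}\Bigl(\frac{1-r}{1-b}\Bigr)^{s-1}.
\]
For each finitely supported $\xi$ this is entire in $(v,r)$, and $L_{0,r}=L_{0,b}$. Thus
\[
\psi_\xi(u)=\frac{L_{v(u),r(u)}(\xi)-L_{v(u),b}(\xi)}{v(u)}
\]
extends to an entire function of $u$, which is real on the real axis.

\begin{lem}\label{Lem:moment}
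Let $V=4Ub\Lambda^2R^5$. Then $\E_*|\psi_\xi(u)|^q\le5Ve^{2V}$ for all $u\in D$.
\end{lem}

\begin{proof}
Write $v=v(u)$ and $r=r(u)$. We have $\log|1-r|\le-\re r+|r|^2/2$ and $-\log(1-b)\le b+b^2$. By \eqref{Eq:onD},
\[
\log\frac{|1-r|^q}{(1-b)^{q-1}}
\le-qb\Bigl(1-\frac1{q_0}\Bigr)+(q-1)b+2b^2R^2
=-\frac bR+2b^2R^2\le-\frac b{2R}.
\]
Summing a geometric series,
\[
\sum_s\nu_{1,b}(s)\bigl(\Lambda|h_r(s)|\bigr)^q\le Ub^2\Lambda^2R^4\cdot\frac{4R}b=V .
\]
Also $Ub(\Lambda R+1)\le V/2$. Hence $|L_{v,r}/v|\le e^{V/2}\prod_s(\Lambda|h_r(s)|)^{\xi(s)}$ when $\xi\ne0$, and the Poisson generating function gives
\[
\E_*\bigl[\,|L_{v,r}/v|^q;\ \xi\ne0\,\bigr]\le e^V(e^V-1)\le Ve^{2V}.
\]
The same holds with $b$ in place of $r$, so the event $\{\xi\ne0\}$ contributes at most $4Ve^{2V}$. Finally,
\[
|\psi_0(u)|=e^{Ub}\Bigl|\frac{e^{-Uvr}-e^{-Uvb}}v\Bigr|\le U|r-b|\,e^{V/2}\le Ve^{V/2},
\]
and the $q$th power of this is at most $Ve^{2V}$.
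\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:hide}]
Let $t_1=c_1\eta^8Wm/(ng)$, where $c_1=c_1(\ep)$ will be small, and $c$ will be much smaller than $c_1$.

Suppose first that $gt_1<500$. Then $tb\le0.01$ if $c/c_1$ is small enough. Consider the two chains \eqref{Eq:trap} with weights $\pi^0$ and constant rates $g$ and $b$. Each stays at its initial state until time $t$ with probability at least $0.99$, and the conclusion follows from \eqref{Eq:mult}. From now on assume $gt_1\ge500$, and set $U=2t_1/W$.

\emph{Two random chains.} Let $\kappa=10^{-5}$, and define $\Delta$ by
\[
\kappa\Delta^\omega/v_0=400k/n .
\]
We may assume $400k/n\le\kappa$, so $\Delta\le1$. Take $\tau=\tau^+-\tau^-$ and $\rho$ from Lemma~\ref{Lem:dual}, and put
\[
\sigma_0(du)=\frac\kappa{v(u)}\,\tau^+(du),\qquad
\sigma_1(du)=\frac\kappa{v(u)}\bigl(\Delta^\omega\delta_{u_0}+\tau^-\bigr)(du).
\]
The measure $\sigma_0+\sigma_1$ has mass at most $2\kappa$, and $\int v\,d(\sigma_0+\sigma_1)\le2\kappa$.

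Under hypothesis $i\in\{0,1\}$, give state $n$ weight $W-n+1$ and rate $b$. Independently for each $x<n$, let
\[
(v_x,r_x)=\begin{cases}
(v(u),r(u))&\text{with probability }\sigma_i(du),\\
(v(u),b)&\text{with probability }\sigma_{1-i}(du),\\
(1,b)&\text{with the remaining probability.}
\end{cases}
\]
Call $x$ \emph{exceptional} in the first two cases. Let $G$ be the event that
\[
\sum_{x\text{ exceptional}}(1+v_x)\le W/100,
\]
and that at least $k+1$ states have rate $b$ (if $i=0$) or rate $g$ (if $i=1$).

The sum has mean at most $4\kappa W$. The number of states with the required rate dominates a binomial variable with parameters $n-1$ and $400k/n$, whose mean is at least $200k$. The inequalities of Markov and Chebyshev give $\P(G)\ge0.98$. On $G$ we have $|\sum_xv_x-W|\le W/100$, so $\pi_\star\ge v_0/(2W)$. By \eqref{Eq:mult}, on $G$ we also have $\lambda_2=\lambda_{k+1}$, with $\gamma=b$ if $i=0$ and $\gamma=g$ if $i=1$. If $v_0=1$, then $v\equiv1$ and $\pi=\pi^0$.

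\emph{The Poisson data are nearly indistinguishable.} Given the weights and rates, let $\xi_1,\dots,\xi_n$ be independent Poisson sequences with means $\nu_{v_x,r_x}$. Unconditionally these sequences are still independent. The law of $\xi_n$ does not depend on $i$. The others have a common density $F_i\ge1-2\kappa$, and
\[
F_1(\xi)-F_0(\xi)=\kappa\Bigl(\Delta^\omega\psi_\xi(u_0)-\int\psi_\xi\,d\tau\Bigr).
\]
Since $\sqrt{F_0}+\sqrt{F_1}\ge1$ and $1\le q\le2$,
\[
\bigl(\sqrt{F_1}-\sqrt{F_0}\bigr)^2\le\min\bigl\{|F_1-F_0|,\,|F_1-F_0|^2\bigr\}\le|F_1-F_0|^q .
\]
Let $d$ be the total variation distance between the two laws of $(\xi_1,\dots,\xi_n)$. The squared Hellinger distance bounds $d^2$ and is subadditive over products. Lemma~\ref{Lem:dual}, Jensen's inequality and Lemma~\ref{Lem:moment} therefore give
\[
d^2\le n\,\E_*|F_1-F_0|^q\le5n\Delta^qVe^{2V}.
\]

Now $\Delta^\omega=400/(\kappa y)\le1$, so $\Delta^q\le Cy^{-\theta+\eta/2}$ by \eqref{Eq:q}. By the choice of $U$ and $R$, we have $V\le Cc_1\eta m/n$. Moreover $m/n\le1+\theta\log y$: either $y^\theta\le n$ and $m\le n$, or $\log n\le\theta\log y$. For small $c_1$ it follows that $e^{2V}\le e\,y^{\eta/2}$, and thus
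\[
d^2\le Cc_1\,m\,y^{-\theta+\eta}\le Cc_1 .
\]
Fix $c_1$ so that $d\le0.01$.

\emph{From the Poisson data to a trajectory.} A \emph{sojourn} $(x,s)$ stands for $s$ consecutive copies of the state $x$. A stationary path of \eqref{Eq:trap} is a concatenation of independent sojourns, where consecutive sojourns may be at the same state. In the first, $x$ has law $\pi$ and $s$ is geometric with parameter $r_x$. Each later sojourn has law proportional to $\nu_{v_x,r_x}(s)$.

We simulate a path from $(\xi_1,\dots,\xi_n)$ by a rule that does not involve $i$. Begin with a sojourn whose state has law $\pi^0$ and whose length is geometric with parameter $b$. Follow it by $\xi_x(s)$ copies of $(x,s)$, for all $x$ and $s$, listed in uniformly random order. Truncate the result to $t+1$ entries, or pad it with state $n$.

Condition on weights and rates in $G$. The listed sojourns form an i.i.d.\ sequence with the correct law, stopped after an independent Poisson number of terms. Their total length has mean $U\sum_xv_x\in[1.98t_1,2.02t_1]$ and variance
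\[
U\sum_xv_x\frac{2-r_x}{r_x}\le\frac{4.04\,t_1}g .
\]
It is therefore less than $t_1$ with probability at most $5/(gt_1)\le0.01$. Next, both $\pi$ and $\pi^0$ give each non-exceptional state $x$ mass at least $v_x/(1.01W)$. These masses sum to at least $0.98$, and these states have rate $b$. So the true and simulated first sojourns can be coupled to agree with probability at least $0.98$.

Including the event $G^c$, the true and simulated paths are within $0.05$ in total variation under either hypothesis. The two laws of $\{X_s\}_{s=0}^t$ are thus within $0.11$ of each other. Suppose an estimator had relative error less than $\ep$ with probability at least $2/3$ for every chain arising on $G$. Then $\{\tilde\gamma<(1+\ep)g\}$ would have probability at least $2/3-0.02$ for $i=1$, and at most $1/3+0.02$ for $i=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
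Case (ii) is Proposition~\ref{Prop:hide} with $v_0=1$ and $W=1/p$.

For case (i), we have $m\ge\min\{n,y^\theta\}^{1-\eta/\theta}\ge n^{-\eta}\min\{n,y^\theta\}$. After decreasing $c$, it suffices to choose $W$ and $v_0$ so that the chain has $\pi_\star\ge p$ and
\begin{equation}\label{Eq:choice}
\frac Wn\min\{n,y^\theta\}\ge2^{-\theta}m_\star .
\end{equation}
If $p>1/(2n)$, take $W=n$ and $v_0=1$. Then $\pi$ is uniform, and the left side of \eqref{Eq:choice} is $\min\{n,(n/k)^\theta\}\ge\min\{(2p)^{-1},(2kp)^{-\theta}\}$.

If $p\le1/(2n)$, let $W$ be the point of $[n,1/(2p)]$ nearest to $W_\star=n^{1-1/\theta}/(2kp)$, and take $v_0=2pW$. Then $\pi_\star\ge p$, and the left side of \eqref{Eq:choice} is $W\min\{1,(W_\star/W)^\theta\}$. This equals $1/(2p)$, $W_\star$ or $(2kp)^{-\theta}$, according as $W_\star$ lies above, in, or below the interval. In each case \eqref{Eq:choice} holds.
\end{proof}

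\section{Proof of Theorem \ref{Thm:upper}}

We need Bernstein's inequality, both for scalars and in the following matrix form.

\begin{thm}[{\cite[Theorem 1.6]{T}}]\label{Thm:Bern}
Let $Z_1,\dots,Z_N$ be independent, centered, real $d\times d$ random matrices with operator norms at most $K$. Suppose $\sum_i\E Z_iZ_i^T$ and $\sum_i\E Z_i^TZ_i$ have norm at most $\sigma^2$. Then for $y>0$,
\[
\P\Bigl(\Bigl\|\sum_iZ_i\Bigr\|\ge y\Bigr)\le2d\exp\Bigl(-\frac{y^2/2}{\sigma^2+Ky/3}\Bigr).
\]
\end{thm}

Let $\{Y_s\}$ be the continuous-time chain with generator $P-I$. Throughout this section, $\pi_\star\ge p$, and $\ell\ge\ell_0(\ep)$ is an integer with $1/p\le e^\ell$. Call an event \emph{likely} if it has probability at least $1-e^{-c\ell^2}$. An intersection of $e^{O(\ell)}$ likely events is likely, with a smaller $c$.

\begin{prop}\label{Prop:test}
Let $m$ be an integer with $\ell^2\le m\le e^\ell$, let $N=m\ell^4$, and let $b>0$. There is a test, depending only on $\ep,n,\ell,m,b$, which reads $2N$ independent stationary paths of $Y$ of duration $2\ell^3/b$ and answers ``fast'' or ``slow'', such that:
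\begin{enumerate}[\rm(i)]
\item if $\gamma\ge b$, the answer ``fast'' is likely;
\item if $1-\lambda_{k+1}\le(1-a+1/\ell)b$ and $m\ge\ell^{2\theta+1}m_\star(n,k,p)$, the answer ``slow'' is likely.
\end{enumerate}
\end{prop}

The weights given to the different lags come from a classical function, the modified Bessel function $K_{iM}$ of imaginary order.

\begin{lem}\label{Lem:kernel}
Let $M\ge1$ and $z=e^{\uppi M}$. There is a real function $\phi$ on $(0,\infty)$ with
\begin{equation}\label{Eq:phi}
|\phi(s)|\le s^{-1/2}\min\{\sqrt z\,e^s,\ z\},
\end{equation}
whose Laplace transform $\Phi(\beta)=\int_0^\infty\phi(s)e^{-\beta s}ds$ satisfies $|\Phi|\le1$ on $[2,\infty)$ and
\begin{equation}\label{Eq:Phi}
\Phi(1+\cos\zeta)=\frac{\sinh M\zeta}{M\sin\zeta}\qquad(0<\zeta<\uppi).
\end{equation}
\end{lem}

\begin{proof}
Set
\[
\phi(s)=\frac{\sinh\uppi M}{\uppi M}\,e^sK_{iM}(s),\qquad
K_{iM}(s)=\frac12\int_{\mathbb R}e^{-s\cosh y+iMy}\,dy .
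\]
Shift the contour to $\mathbb R+i\chi$, where $0\le\chi<\uppi/2$. Since $\cosh y\ge1+y^2/2$ for real $y$,
\[
|K_{iM}(s)|\le e^{-M\chi-s\cos\chi}\sqrt{\frac\uppi{2s\cos\chi}}\,.
\]
The choices $\chi=\uppi/2-1/M$, for which $\cos\chi\ge1/(2M)$, and $\chi=0$ give the two bounds in \eqref{Eq:phi}. By Fubini's theorem,
\[
\Phi(1+\cos\zeta)=\frac{\sinh\uppi M}{2\uppi M}\,J,\qquad
J=\int_{\mathbb R}\frac{e^{iMy}\,dy}{\cosh y+\cos\zeta}.
\]
Shifting this contour by $2\uppi i$ crosses simple poles at $i(\uppi\pm\zeta)$, whence
\[
(1-e^{-2\uppi M})J=4\uppi e^{-\uppi M}\,\frac{\sinh M\zeta}{\sin\zeta}.
\]
This proves \eqref{Eq:Phi}. By analytic continuation, $\Phi(1+\cosh y)=\sin(My)/(M\sinh y)$ for $y>0$, which has absolute value at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:test}]
Measure time in units of $2/b$, so that the paths have duration $S=\ell^3$, and put $\beta_j=2(1-\lambda_j)/b$. There is an orthonormal basis $f_1=\sqrt\pi,f_2,\dots,f_n$ of $\mathbb R^n$ such that
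\begin{equation}\label{Eq:spec}
\frac{\P(Y_0=x,\,Y_s=x')}{\sqrt{\pi(x)\pi(x')}}=\sum_je^{-\beta_js}f_j(x)f_j(x').
\end{equation}
In case (i), $\beta_j\ge2$ for $j\ge2$. In case (ii), $\beta_j\le2-2a+2/\ell\le2-a$ for $j\le k+1$.

Let $\hat\pi$ be the empirical law of the starting points of the first $N$ paths. Put $B=\{x:\hat\pi(x)\ge1/m\}$ and $A=B^c$. By Bernstein's inequality, it is likely that $|\hat\pi(x)-\pi(x)|\le\ell^{-1}\max\{\pi(x),1/m\}$ for all $x$. We condition on such a $\hat\pi$. Then
\[
\pi\le\frac2m\ \text{ on }A,\qquad
\pi\ge\frac1{2m}\ \text{ and }\ \Bigl|\frac{\hat\pi}\pi-1\Bigr|\le\frac2\ell\ \text{ on }B .
\]
The other $N$ paths are used for three checks. The test answers ``slow'' if at least one check fires, and ``fast'' otherwise.

\emph{First check: frequent states.} Let $s_0=(\log8)/a$, and let $H$ be the restriction of $\sum_{j\ge2}e^{-\beta_js_0}f_jf_j^T$ to $B\times B$. Write $\hat J$ for the empirical law of $(Y_0,Y_{s_0})$, and put
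\[
\hat H(x,x')=\frac{\hat J(x,x')}{\sqrt{\hat\pi(x)\hat\pi(x')}}-\sqrt{\hat\pi(x)\hat\pi(x')},\qquad x,x'\in B .
\]
The check fires if $\|\hat H\|>2e^{-2s_0}$.

Consider the $B\times B$ matrix $\Xi(x,x')=\one\{Y_0=x,Y_{s_0}=x'\}/\sqrt{\pi(x)\pi(x')}$. We have $\|\Xi\|\le2m$ and $\|\E\Xi\|\le1$. The matrices $\E\Xi\Xi^T$ and $\E\Xi^T\Xi$ are diagonal, with entries at most $2m$. By Theorem~\ref{Thm:Bern}, it is likely that the average of the $N$ copies of $\Xi$ is within $1/\ell$ of $\E\Xi$. Replacing $\pi$ by $\hat\pi$ multiplies this average, and the rank-one term, on both sides by diagonal matrices within $O(1/\ell)$ of the identity. Thus it is likely that $\|\hat H-H\|\le C/\ell<e^{-2s_0}$.

In case (i), $\|H\|\le e^{-2s_0}$, so the check is likely not to fire. In case (ii), suppose that $\sum_{x\in B}f_j(x)^2\ge1/2$ for some $2\le j\le k+1$. Since $H$ is a sum of positive semidefinite terms, $\|H\|\ge\frac12e^{-(2-a)s_0}=4e^{-2s_0}$, and the check is likely to fire. So in case (ii) we may assume from now on that
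\begin{equation}\label{Eq:light}
\sum_{x\in A}f_j(x)^2>\frac12\qquad(2\le j\le k+1).
\end{equation}

\emph{Returns to infrequent states.} Define
\[
\alpha=\min\{1,2n/m\},\qquad z=\min\{m/\ell,\ \ell n\}.
\]
Then $\pi(A)\le\alpha$, $\ell\le z\le e^\ell$, and $N\alpha\ge\ell^3z$. By \eqref{Eq:spec},
\[
Q(s):=\frac1\alpha\P(Y_0=Y_s\in A)=\sum_jw_je^{-\beta_js},
\qquad w_j=\frac1\alpha\sum_{x\in A}\pi(x)f_j(x)^2 .
\]
Here $\sum_jw_j\le1$ and $w_1\le2/m\le2/(\ell z)$.

In case (ii), \eqref{Eq:light} gives $w:=w_2+\dots+w_{k+1}\ge kp/(2\alpha)$. It also shows that $A$ is nonempty, so $m\le2/p$. Hence the minimum in \eqref{Eq:mstar} is attained by its second or third term, and
\[
\max\{m^{1/\theta},\ mn^{1/\theta-1}\}\ge\frac{\ell^{2+1/\theta}}{kp}.
\]
The left side equals $\max\{1,m/n\}\min\{m,n\}^{1/\theta}$, which is at most $(2/\alpha)(\ell z)^{1/\theta}$. Therefore, in case (ii),
\begin{equation}\label{Eq:signal}
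wz^{1/\theta}\ge\ell^2/4 .
\end{equation}

\emph{Second check: single lags.} Let $\bar Q(s)=e^{-2s}+1/z$, and let $\hat Q$ be the empirical version of $Q$. The check fires if $\hat Q(s)>2\bar Q(s)$ for some integer $s\in[0,S]$. The variable $N\alpha\hat Q(s)$ is binomial, and $N\alpha\bar Q(s)\ge\ell^3$. By Chernoff's bounds, the check is likely not to fire if $Q\le\bar Q$, which holds in case (i). It is likely to fire if $Q(s)\ge4\bar Q(s)$ for some integer $s\in[0,S]$.

This settles case (ii) when $\ep\ge1/3$. Indeed, then $a=1/\theta$, and for $s=\lceil\frac12\log z\rceil\le\ell$ we get from \eqref{Eq:signal} that
\[
Q(s)\ge we^{-(2-2a+2/\ell)s}\ge e^{-4}wz^{a-1}\ge8/z\ge4\bar Q(s).
\]
In all remaining cases we may assume that $Q<4\bar Q$ at the integers in $[0,S]$. Since $Q$ is nonincreasing,
\begin{equation}\label{Eq:envelope}
Q(s)\le4e^2\bar Q(s)\qquad(0\le s\le S).
\end{equation}

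\emph{Third check: combined lags.} Take $\phi$ from Lemma~\ref{Lem:kernel} with $M=(\log z)/\uppi\in[1,\ell]$. For each path, form
\[
Z=\frac1\alpha\int_0^S\phi(s)e^{-s/\ell}\,\one\{Y_0=Y_s\in A\}\,ds .
\]
The check fires if the average of these $N$ values exceeds $4$.

By \eqref{Eq:phi}, $|Z|\le z\sqrt{\uppi\ell}/\alpha$. Minkowski's inequality, \eqref{Eq:phi} and \eqref{Eq:envelope} give
\[
(\E Z^2)^{1/2}\le\frac C{\sqrt\alpha}\int_0^Ss^{-1/2}e^{-s/\ell}\min\{\sqrt z\,e^s,z\}\bigl(e^{-s}+z^{-1/2}\bigr)\,ds
\le C\sqrt{\frac{z\ell}\alpha}\,.
\]
Since $N\alpha\ge\ell^3z$, Bernstein's inequality shows that the average is likely to differ from $\E Z$ by less than $1$. Also $\int_S^\infty|\phi(s)|e^{-s/\ell}ds\le z\ell e^{-\ell^2}\le1$, so
\[
\Bigl|\E Z-\sum_jw_j\Phi(\beta_j+1/\ell)\Bigr|\le1 .
\]

In case (i), the terms with $j\ge2$ contribute at most $1$, and $w_1|\Phi(1/\ell)|\le2\sqrt{\uppi/\ell}\le1$. Thus $\E Z\le3$, and the check is likely not to fire.

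It remains to treat case (ii) with $\ep<1/3$. For $2\le j\le k+1$, write $\beta_j+1/\ell=1+\cos\zeta_j$. Then
\[
\zeta_j\ge\arccos(1-2a+3/\ell)\ge\frac\uppi\theta-\frac C\ell .
\]
As $1\le M\le\ell$, \eqref{Eq:Phi} gives $\Phi(\beta_j+1/\ell)\ge cz^{1/\theta}/\ell$. Since $\Phi\ge-1$ on all of $(0,\infty)$, we conclude from \eqref{Eq:signal} that $\E Z\ge c\ell/4-2\ge5$. So the check is likely to fire.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:upper}]
Construct $\{Y_s\}_{s\le t/2}$ by running $X$ with an independent Poisson clock of rate one. If the clock rings more than $t$ times, which has probability at most $e^{-ct}$, output $\tilde\gamma=2$.

Otherwise, for each integer $m\in[\ell^2,t]$, put $N=m\ell^4$ and cut $[0,t/2]$ into $4N$ intervals of length $T_m=t/(8N)$. For each integer power $b$ of $1+1/\ell$ with
\[
2\ell^3/T_m\le b\le2/(1-a),
\]
apply the test of Proposition~\ref{Prop:test} to the paths in the even-numbered intervals. There are at most $Ct\ell^2$ tests in all. Let $\hat b$ be the smallest $b$ for which some test answers ``slow'', and output $\tilde\gamma=(1-\ep)\hat b$. If there is no such $b$, output $\tilde\gamma=2$.

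From any state, the law of $Y_s$ is within $e^{-\gamma s}/p$ of $\pi$ in total variation. If $\gamma T_m\ge2\ell^3$, the joint law of the $2N$ paths is therefore within $2Ne^{-2\ell^3}/p\le e^{-\ell^2}$ of that of independent stationary paths. The conclusions of Proposition~\ref{Prop:test} then apply.

This condition holds for every test with $b\le\gamma$. So it is likely that all those tests answer ``fast'', in which case $\tilde\gamma>(1-\ep)\gamma$. The default output $2$ satisfies this inequality too.

Now let $k$ be the smallest index with $t\ge\ell^{2\theta+9}m_\star(n,k,p)/\gamma$, if there is one. It suffices to prove the upper bound on $\tilde\gamma$ for this $k$. Since $m_\star\ge1$ and $\gamma\le2$, we have $t\ge\ell^2$, so the clock is likely to ring at most $t$ times. Take $m=\lceil\ell^{2\theta+1}m_\star\rceil\in[\ell^2,t]$. Then $\gamma T_m\ge\ell^4/16\ge2\ell^3$. Let $b$ be the largest power of $1+1/\ell$ strictly below $(1-\lambda_{k+1})/(1-a)$. Then
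\[
1-\lambda_{k+1}\le(1-a+1/\ell)\,b\qquad\text{and}\qquad\gamma\le b\le2/(1-a).
\]
The pair $(m,b)$ is thus among those tested, and it is likely to give the answer ``slow''. In that case
\[
\tilde\gamma\le(1-\ep)b<\frac{1-\ep}{1-a}(1-\lambda_{k+1})=(1+\ep)(1-\lambda_{k+1}).
\]
The total probability of failure is at most $e^{-c\ell^2}\le e^{-\ell}\le\delta$, provided $\ell_0$ is large.
\end{proof}

\begin{rmk}
The two theorems match up to logarithmic factors when $\ep$ is fixed, $k\le cn$ and $\gamma\le c/\log^3n$. For any fixed $\eta\in(0,1)$, they match up to a further factor $n^\eta$ when $\gamma\le c\eta^3$. We have not determined the exact exponent for a fixed positive gap, nor the optimal logarithmic factors.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BG} H.~J. Brown and Y.~Grabovsky.
On feasibility of extrapolation of completely monotone functions.
arXiv:2401.15178, 2024.

\bibitem{CKSV} D.~Cohen-Steiner, W.~Kong, C.~Sohler, and G.~Valiant.
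Approximating the spectrum of a graph.
In \emph{Proceedings of KDD}, 2018.

\bibitem{CT} R.~Combes and M.~Touati.
Computationally efficient estimation of the spectral gap of a Markov chain.
arXiv:1806.06047, 2018.

\bibitem{HKLPSW} D.~Hsu, A.~Kontorovich, D.~A. Levin, Y.~Peres, C.~Szepesv\'ari, and G.~Wolfer.
Mixing time estimation in reversible Markov chains from a single sample path.
\emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{HKS} D.~Hsu, A.~Kontorovich, and C.~Szepesv\'ari.
Mixing time estimation in reversible Markov chains from a single sample path.
In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1506.02903.

\bibitem{LP} D.~A. Levin and Y.~Peres.
Estimating the spectral gap of a reversible Markov chain from a short trajectory.
arXiv:1612.05330, 2016.

\bibitem{LPW} D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, 2009.

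\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu.
Sample complexity of population recovery.
In \emph{Conference on Learning Theory}, 2017.

\bibitem{QHK} Q.~Qin, J.~P. Hobert, and K.~Khare.
Estimating the spectral gap of a trace-class Markov operator.
\emph{Electron. J. Stat.}, 13, 2019.

\bibitem{T} J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{WK1} G.~Wolfer and A.~Kontorovich.
Estimating the mixing time of ergodic Markov chains.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.01224.

\bibitem{WK2} G.~Wolfer and A.~Kontorovich.
Improved estimation of relaxation time in non-reversible Markov chains.
\emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2209.00175.

\bibitem{WY} Y.~Wu and P.~Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\emph{Ann. Statist.}, 47, 2019.

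\end{thebibliography}

\end{document}
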